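# Approximately Stable Pricing for Budgeted Submodular Buyers with Small Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers indivisible items to several buyers, each of whom has a monotone submodular valuation and a budget. The seller looks for item prices and an assignment that earn a large profit and give no buyer much reason to switch to another affordable bundle. Maehara, Kawase, Sumita, Tono and Kawarabayashi asked for an approximation algorithm for this problem. We give one for the case that every single item is worth at most a small fraction, of order $\varepsilon^3$, of each buyer's budget. For valuations of curvature at most $\kappa\in[0,1]$, our randomized polynomial-time algorithm finds a $(1-\kappa/e-\varepsilon)$-stable outcome that respects all budgets. Its profit is an $\Omega(\varepsilon^5)$ fraction of the optimal liquid welfare, and it may leave items unsold. The factor $1-\kappa/e$ is optimal: for any larger constant, polynomially many value queries cannot guarantee even an $m^{-1/3}$ fraction of the optimal stable profit on $m$ items. The algorithm extends to competing groups of collaborating buyers.

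## 1 Introduction

### 1.1 Background and motivation

In the optimal pricing problem, a seller chooses a price for every item and a bundle for every buyer. The outcome is *stable* if each buyer's bundle maximizes his utility among the bundles that he can afford. The seller maximizes profit and is free to withhold items. A typical seller is a publisher who sells marketing channels to advertisers. Their valuations are submodular because the channels reach overlapping audiences.

Maehara et al. (2017) studied this problem in terms of the curvature $\kappa$ of the valuations. With several buyers, they relaxed stability by discounting the value of every alternative bundle by a factor $\beta$. For unlimited budgets they obtained $\beta=1-\kappa$, together with a $1-\kappa$ fraction of the optimal profit. They handled a limited budget only for one buyer or one collaborating group. Competing buyers with limited budgets form the first of their open problems.

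Budgets create a circular dependence. The rate at which a buyer trades money for value depends on the prices, and the prices depend on the rates of all buyers. Even for divisible goods and separable piecewise-linear concave valuations, finding a market equilibrium with budgets is PPAD-hard (Chen and Teng 2009; Vazirani and Yannakakis 2011). We ask how much stability a seller can achieve efficiently, in spite of this dependence, while keeping a constant fraction of the profit.

### 1.2 Our contributions

We answer this question when single items are small compared with budgets. This is the usual assumption in advertising markets (Mehta et al. 2007). Some bound on item values is necessary, since otherwise every approximately stable outcome may have zero profit (Proposition 7).

Our main result is a randomized polynomial-time algorithm for valuations of curvature at most $\kappa$ (Theorem 6). If no item is worth more than $\varepsilon^3/64$ times a buyer's budget, it finds a $(1-\kappa/e-11\varepsilon)$-stable outcome. The profit is an $\Omega(\varepsilon^5)$ fraction of the optimal liquid welfare, which bounds the profit of every stable outcome. The case $\kappa=1$ covers all monotone submodular valuations. We have not optimized the dependence on $\varepsilon$. For unlimited budgets and small $\kappa$, the profit guarantee of Maehara et al. is larger than ours, with a weaker stability factor.

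We also show that $1-\kappa/e$ is the exact threshold for this problem in the value oracle model (Theorem 4). Finally, we extend the algorithm to several groups of collaborating buyers, each with its own budget (Theorem 8). The valuation of such a group need not be submodular.

The algorithm has two ingredients.

- **Proxies.** Each buyer is represented by many proxies, one for each guess of the value and the price of his best bundle. The proxies compete for items in a single local search, so no fixed point has to be computed. The buyer receives the best bundle held by one of his proxies, and the seller withholds the others. Although the number of proxies grows with the number of items, their total spending is within a constant factor of what the buyer finally pays.
- **Prices from a clock.** A proxy measures its progress by the time that a continuous greedy process would still need to reach its target. Its bids are essentially the Shapley values of this progress. Thus it never exceeds its spending limit. If it misses its target, its bids certify that every bundle of the guessed value is expensive.

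All proofs are in the Appendix.

### 1.3 Related Work

Profit maximization with envy-free item prices was studied by Guruswami et al. (2005). For submodular buyers, exactly stable item prices can lose a polynomial factor of the welfare even without budgets (Feldman, Gravin, and Lucier 2015). A relaxation of stability is therefore needed for a guarantee like ours. Cai, Thomas, and Weinberg (2020) use a related relaxation of demand in sequential posted-price mechanisms. There a buyer considers only the items that remain when he arrives.

With budgets, envy-free pricing has been studied for identical items (Feldman et al. 2012). For additive valuations and divisible goods, a convex program gives an equilibrium (Conitzer et al. 2022). For concave valuations and divisible goods, maximizing Nash welfare gives each buyer half the value of his best affordable bundle (Garg, Tao, and Végh 2025). Garg et al. (2023) derive prices from local search for Nash welfare with submodular valuations. Liquid welfare is due to Dobzinski and Paes Leme (2014).

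The ratio $1-\kappa/e$ was obtained by Sviridenko, Vondrák, and Ward (2017) for maximizing one submodular function under a matroid constraint, and by Yoshida (2019) under a knapsack constraint with given costs. In our problem the costs are part of the output, and the guarantee must hold for all buyers at once.

We use several known ideas. The decomposition of a valuation in Section 2.1 follows Sviridenko et al. The proxy for small purchases, which is all that is needed for unlimited budgets, uses their variant of the potential of Filmus and Ward (2014). The potential behind Shapley values is due to Hart and Mas-Colell (1989). Keeping one solution per guess of the optimum is familiar from streaming algorithms (Badanidiyuru et al. 2014). Our lower bound hides a valuable set in the manner of Nemhauser and Wolsey (1978).

## 2 Preliminaries

### 2.1 Submodular function and curvature

Let $V$ be a set of $m$ items. We write $S+j$ for $S\cup\{j\}$, $S-j$ for $S\setminus\{j\}$, and $f(j\mid S)=f(S+j)-f(S)$. A *valuation* is a monotone submodular function $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$. It is accessed through value queries. It has *curvature at most $\kappa$* if $f(j\mid S)\ge(1-\kappa)f(j)$ whenever $j\notin S$.

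The algorithm is given such a bound $\kappa\in[0,1]$, and $\kappa=1$ is always valid. Throughout, we put
$$\alpha=1-\kappa/e.$$

For a valuation $f$ of curvature at most $\kappa$, define
$$\ell(S)=(1-\kappa)\sum_{j\in S}f(j),\qquad g(S)=f(S)-\ell(S).$$
Then $g$ is monotone and submodular. Since $\ell(S)\ge(1-\kappa)f(S)$, we have
$$g(S)\le\kappa f(S),\qquad \sum_{j\in Y}g(j\mid R)\ge g(Y)-g(R)\tag{1}$$
for all $S,Y,R\subseteq V$.

We write $p(Y)=\sum_{j\in Y}p(j)$. The following standard lemma lets us scale down a bundle.

**Lemma 1.** Let $p$ be nonnegative and finite on $Y$, and let $\rho\in[0,1]$. There is $Y'\subseteq Y$ with $p(Y')\le\rho\,p(Y)$ and $f(Y')\ge\rho f(Y)-\max_jf(j)$.

### 2.2 Optimal pricing problem

Each buyer $i\in N=\{1,\dots,n\}$ has a valuation $f_i$ and a budget $B_i\in(0,\infty]$. An *outcome* consists of prices $p\in[0,\infty]^V$ and disjoint bundles $X_1,\dots,X_n$ with $p(X_i)\le B_i$. Its *profit* is $\sum_ip(X_i)$. It is *$\beta$-stable* if
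$$f_i(X_i)-p(X_i)\ge\beta f_i(Y)-p(Y)$$
for every buyer $i$ and every $Y\subseteq V$ with $p(Y)\le B_i$. The bundle $Y$ may contain items assigned to other buyers. A $1$-stable outcome is called *stable*.

The *optimal liquid welfare* is
$$\mathrm{LW}=\max\sum_{i\in N}\min\{B_i,f_i(O_i)\},$$
where the maximum is over disjoint bundles $O_1,\dots,O_n$. Taking $Y=\emptyset$ shows that every $\beta$-stable outcome has profit at most $\mathrm{LW}$.

For our algorithm we fix $0<\varepsilon\le1/100$ and assume
$$f_i(j)\le\varepsilon^3B_i/64\qquad(i\in N,\ j\in V).\tag{2}$$
This holds automatically for a buyer with an unlimited budget.

## 3 Single buyer

In this section we fix one buyer, with valuation $f$ and budget $B$ satisfying (2). We construct his proxies and state what they guarantee.

A *proxy* $c$ has a score $H_c(t,S)$, defined for $t\in[0,1]$ and $S\subseteq V$. The score is nondecreasing in $S$ and is zero at $S=\emptyset$. The proxy holds a set $Z_c$ of items. Let $R_t$ contain each item of $Z_c$ independently with probability $t$. The *bid* of $c$ for item $j$ is
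$$\pi_c(j)=\int_0^1\mathbb E\big[H_c(t,R_t+j)-H_c(t,R_t-j)\big]\,dt.\tag{3}$$
When the score does not depend on $t$, this is the Shapley value of $j$ in $Z_c+j$.

Let $U\supseteq Z_c$ be the set of items on offer. Prices $p\in\mathbb R_+^U$ *support* $c$ if
$$p(j)\ge(1-\varepsilon)\pi_c(j)\quad(j\in U),\qquad p(j)\le\pi_c(j)\quad(j\in Z_c).\tag{4}$$

**The base proxy.** One proxy handles bundles that are worth much less than the budget. Its score is
$$H_0(t,S)=(1-\varepsilon)\Big(e^{t-1}\min\{g(S),B/2\}+\min\{\ell(S),B/2\}\Big).$$

**The clock.** Let $\theta\ge\varepsilon B/4$ be a guess of the value of a desirable bundle. Imagine that, starting from $S$, the value of $g$ grows at rate $\kappa\theta-g$ and the value of $\ell$ grows at rate $(1-\kappa)\theta$. After time $\tau$ their sum is
$$\Phi(S,\tau)=\kappa\theta-e^{-\tau}\big(\kappa\theta-g(S)\big)+\ell(S)+(1-\kappa)\theta\tau.$$
We have $\Phi(S,0)=f(S)$ and $\Phi(S,1)\ge\Phi(\emptyset,1)=\alpha\theta$. Define
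$$T(S)=\min\{\tau\in[0,1]:\Phi(S,\tau)\ge\alpha\theta\},$$
$$D_\theta(S)=\frac1\varepsilon\int_{1-\varepsilon}^1\max\Big\{\lambda T(S),\ 1-\frac{f(S)}{\alpha\theta}\Big\}\,d\lambda.$$

Thus $T(S)$ is the remaining time. The second term in the maximum will keep a proxy from paying more than its items are worth. Averaging over $\lambda$ smooths the switch between the two terms.

The key property is that, as long as the target has not been reached, the items of any bundle of value $\theta$ together save almost one unit of time.

**Lemma 2.** Put $\eta=\varepsilon^3B/(64\theta)$, so that $\eta\le\varepsilon^2/16$ and $f(j)\le\eta\theta$ for all $j$.

(a) The function $D_\theta$ is nonincreasing and $D_\theta(\emptyset)=1$. For all $S$ and $j$,
$$1-D_\theta(S)\le\min\Big\{1,\frac{f(S)}{\alpha\theta}\Big\},\qquad D_\theta(S)-D_\theta(S+j)\le\frac{8f(j)}\theta.$$
If $f(S)\ge(\alpha-\eta)\theta$, then $D_\theta(S)\le8\eta$.

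(b) Suppose that $f(R)<(\alpha-\eta)\theta$ and $f(Y)\ge\theta$. For each $j\in Y$, let $R_j\subseteq R-j$ satisfy $|R\setminus R_j|\le1$. Then
$$\sum_{j\in Y}\big(D_\theta(R_j)-D_\theta(R_j+j)\big)\ge(1-\varepsilon)^3.$$

**The target proxies.** The buyer has one proxy for each pair $(\theta,b)$ such that

- $\theta=(\varepsilon B/4)(1+\varepsilon)^k\le f(V)$ for an integer $k\ge0$, and
- $b=\min\{B,k'\varepsilon\theta\}\le(1-\varepsilon)\alpha\theta$ for an integer $k'\ge1$.

Its score is
$$H_{\theta,b}(t,S)=b\,w(t)\big(1-D_\theta(S)\big),\qquad w(t)=\min\{1,t/\varepsilon\}.$$
The weight $w$ makes a proxy spend little when its target is easy to reach. Since $f(V)\le mB$, there are $O(\varepsilon^{-2}\log(m/\varepsilon))$ target proxies. There are none if $B=\infty$.

**Theorem 3.** Suppose that $p\in\mathbb R_+^U$ supports every proxy of the buyer, and let $u=\max_c\big(f(Z_c)-p(Z_c)\big)$. Then:

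(a) $p(Z_c)\le\min\{B,(1-\varepsilon)f(Z_c)\}$ for every proxy $c$.

(b) $u\ge(\alpha-10\varepsilon)f(Y)-p(Y)$ for every $Y\subseteq U$ with $p(Y)\le B$.

(c) $\sum_cp(Z_c)=O(\varepsilon^{-3})\cdot\min\{B,u/\varepsilon\}$.

Part (b) will give stability. Part (c) will bound the loss from withholding items.

## 4 Multiple buyers

We begin with the limit on what value queries can achieve. It holds however small the items are.

**Theorem 4.** Fix $\kappa\in(0,1]$, $\beta\in(1-\kappa/e,1]$ and $\delta>0$. There is $c>0$ such that the following holds for infinitely many $m$. For every randomized algorithm that makes at most $\exp(m^c)$ value queries, there is an instance with $m$ items and $O(m)$ buyers such that:

- all valuations have curvature at most $\kappa$, and $f_i(j)\le\delta B_i$ for all $i$ and $j$;
- some stable outcome has profit $m$;
- the algorithm returns a $\beta$-stable outcome of profit at least $m^{2/3}$ with probability at most $1/10$.

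We now turn to the algorithm. The bids (3) are the marginals of a single potential function. We can therefore find supporting prices by repeatedly moving an item to a proxy that bids more for it.

Item values may have very different scales, which could make this process slow. We separate the scales by withholding items. Put
$$s_j=\max_if_i(j),\qquad \xi=\frac{\varepsilon}{30m},\qquad \Gamma=\frac{8m}\xi.$$
For an integer $k$, *band $k$* consists of the items with $\Gamma^k\le s_j<\Gamma^{k+1}$. Let $U_0$ and $U_1$ be the unions of the even and the odd bands, respectively.

**Lemma 5.** Assume (2), and let $U\in\{U_0,U_1\}$. In polynomial time, and with probability at least $1-2^{-m-1}$, we can partition $U$ among the proxies of all buyers and find prices that support every proxy.

Here and below, the running time is polynomial in $n$, $m$, $1/\varepsilon$ and the bit length of the values and budgets.

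> **Algorithm 1: Pricing for multiple buyers with budgets**
>
> **For** $U=U_0,U_1$:
>
> 1. Find holdings $(Z_c)$ and prices $p$ by Lemma 5.
> 2. For each buyer $i$, let $X_i$ be a holding of one of his proxies that maximizes $f_i(Z_c)-p(Z_c)$. Let $u_i$ be this maximum.
> 3. Raise the prices inside $X_i$ until their sum is $\min\{B_i,\ p(X_i)+\varepsilon u_i\}$.
> 4. Give every item outside $X_1\cup\dots\cup X_n$ the price $\infty$.
>
> **Return** the more profitable of the two outcomes.

**Theorem 6.** Let $0<\varepsilon\le1/100$. Suppose that all valuations have curvature at most $\kappa$ and that (2) holds. Algorithm 1 runs in polynomial time. With probability at least $1-2^{-m}$, it returns a $(1-\kappa/e-11\varepsilon)$-stable outcome with profit $\Omega(\varepsilon^5)\cdot\mathrm{LW}$. The hidden constant is absolute.

For comparison, we record what happens with larger items. Part (b) uses the standard local argument for Nash welfare, as in Garg et al. (2023).

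**Proposition 7.**

(a) For every $\beta>0$, there is an instance with two additive buyers and $\mathrm{LW}=1$ in which every $\beta$-stable outcome has profit zero.

(b) If $f_i(j)\le B_i<\infty$ for all $i$ and $j$, then some $1/6$-stable outcome has profit at least $\mathrm{LW}/10$.

## 5 Multiple collaborating buyers

Suppose now that each $i\in N$ is a group whose members $a\in A_i$ have valuations $f_{ia}$. The members share the budget $B_i$ and divide their purchase optimally. Thus
$$f_i(X)=\max\Big\{\sum_{a\in A_i}f_{ia}(X_a):(X_a)_{a\in A_i}\text{ is a partition of }X\Big\}.$$
Maehara et al. considered one such group and observed that $f_i$ can be non-submodular and hard to evaluate. We allow several competing groups and query only the members' valuations. A proxy now holds each item on behalf of a particular member.

**Theorem 8.** Suppose that every $f_{ia}$ has curvature at most $\kappa$ and satisfies $f_{ia}(j)\le\varepsilon^3B_i/64$. Then the stability and profit guarantees of Theorem 6 can be achieved for the group valuations, with the same success probability. The running time is also polynomial in the number of members.

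## 6 Conclusion

When items are small relative to budgets, $1-\kappa/e$ is the threshold up to which stability can be combined efficiently with a constant fraction of the optimal profit. Three questions remain. The first is whether the profit guarantee can be made independent of $\varepsilon$. The second is whether the same stability can be reached efficiently when all items must be sold. The third is the best stability factor under the weaker assumption $f_i(j)\le B_i$.

## Appendix: Omitted proofs

### Proof of Lemma 1

We may assume $f(Y)>0$. Order $Y$ arbitrarily, and let $a(j)$ be the marginal value of $j$ over its predecessors. Then $a(Y)=f(Y)$, and $a(S)\le f(S)$ for all $S\subseteq Y$.

Discard the items with $a(j)=0$ and sort the rest by increasing $p(j)/a(j)$. Let $Y'$ be the longest prefix with $a(Y')\le\rho f(Y)$. Then $f(Y')\ge a(Y')\ge\rho f(Y)-\max_jf(j)$, and $p(Y')\le p(Y)a(Y')/f(Y)\le\rho\,p(Y)$. ∎

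### Proof of Lemma 2

Define the speed
$$v(S,\tau)=\partial_\tau\Phi(S,\tau)=e^{-\tau}\big(\kappa\theta-g(S)\big)+(1-\kappa)\theta.$$
If $f(S)\le\alpha\theta$, then (1) gives $\kappa\theta-g(S)\ge\kappa^2\theta/e$. For such $S$, the speed is nonincreasing in $\tau$, and
$$v(S,\tau)\ge(\kappa^2/e^2+1-\kappa)\theta\ge\theta/8\qquad(0\le\tau\le1).\tag{5}$$
We have $T(S)=0$ exactly when $f(S)\ge\alpha\theta$. Otherwise $\Phi(S,T(S))=\alpha\theta$.

**(a)** Since $\Phi$ is nondecreasing in $S$, both $T$ and $D_\theta$ are nonincreasing. The value $D_\theta(\emptyset)=1$ and the bound on $1-D_\theta$ follow from the definition.

Suppose that $T(S)>0$ and $j\notin S$. From $\Phi(S,T(S))=\alpha\theta\le\Phi(S+j,T(S+j))$ we get
$$\int_{T(S+j)}^{T(S)}v(S,\tau)\,d\tau\le e^{-T(S+j)}g(j\mid S)+\ell(j),\tag{6}$$
with equality if $T(S+j)>0$. The right side is at most $f(j)$. By (5),
$$0\le T(S)-T(S+j)\le8f(j)/\theta.\tag{7}$$
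This also holds when $T(S)=0$. The function $1-f(S)/(\alpha\theta)$ satisfies the same bound, and hence so does $D_\theta$.

If $f(S)\ge(\alpha-\eta)\theta$, then $T(S)\le8\eta$ by (5), and $1-f(S)/(\alpha\theta)\le\eta/\alpha$. Thus $D_\theta(S)\le8\eta$.

**(b)** Write $T_0=T(R)$ and $v_0=v(R,T_0)$. Call the sets $R_j$ and $R_j+j$, for $j\in Y$, the *neighbors* of $R$. Every neighbor $S$ has $f(S)<\alpha\theta$, and therefore $T(S)>0$. By monotonicity and (7), it also satisfies
$$|g(S)-g(R)|\le\eta\theta,\qquad|T(S)-T_0|\le8\eta.\tag{8}$$

We first prove the analogous inequality for $T$. For $\tau\ge T_0-8\eta$, (5) and (8) give
$$v(R_j,\tau)\le e^{8\eta}(v_0+\eta\theta)\le e^{16\eta}v_0.$$
Apply the equality case of (6) to $S=R_j$, and use $g(j\mid R_j)\ge g(j\mid R)$. This yields
$$T(R_j)-T(R_j+j)\ge e^{-24\eta}\,\frac{e^{-T_0}g(j\mid R)+\ell(j)}{v_0}.$$
By (1), the numerators sum over $j\in Y$ to at least
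$$\begin{aligned}e^{-T_0}\big(g(Y)-g(R)\big)+\ell(Y)&=f(Y)-(1-e^{-T_0})g(Y)-e^{-T_0}g(R)\\&\ge(1-\kappa+\kappa e^{-T_0})f(Y)-e^{-T_0}g(R)\ \ge\ v_0.\end{aligned}$$
Therefore
$$\sum_{j\in Y}\big(T(R_j)-T(R_j+j)\big)\ge e^{-24\eta}\ge1-\varepsilon.\tag{9}$$

Next, for a set $S$ with $T(S)>0$, let $r(S)$ be its normalized average speed:
$$r(S)=\frac{\alpha\theta-f(S)}{\alpha\theta\,T(S)}=\frac1\alpha\left[\Big(\kappa-\frac{g(S)}\theta\Big)\frac{1-e^{-T(S)}}{T(S)}+1-\kappa\right].$$
The integrand in the definition of $D_\theta(S)$ equals $T(S)\max\{\lambda,r(S)\}$. The function $x\mapsto(1-e^{-x})/x$ is $1/2$-Lipschitz on $(0,1]$ and takes values in $[0,1]$. By (8), every neighbor $S$ thus satisfies
$$|r(S)-r(R)|\le5\eta/\alpha\le8\eta.$$

Fix $\lambda\in[1-\varepsilon,1]$. Let $\Delta_\lambda\ge0$ be the sum over $j\in Y$ of the decrease of the integrand from $R_j$ to $R_j+j$.

- If $\lambda>r(R)+8\eta$, the integrand equals $\lambda T$ at all neighbors. Then $\Delta_\lambda\ge(1-\varepsilon)^2$ by (9).
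- If $\lambda<r(R)-8\eta$, the integrand equals $1-f/(\alpha\theta)$ at all neighbors. By (1), and since the speed is nonincreasing in time,
$$\Delta_\lambda\ge\frac{g(Y)-g(R)+\ell(Y)}{\alpha\theta}\ge\frac{v(R,0)}{\alpha\theta}\ge r(R)>1-\varepsilon.$$

The remaining values of $\lambda$ form at most a $16\eta/\varepsilon\le\varepsilon$ fraction of the interval. Averaging over $\lambda$ proves (b). ∎

### Proof of Theorem 3

For any set function $h$, multilinearity gives
$$\sum_{j\in Z_c}\mathbb E\big[h(R_t+j)-h(R_t-j)\big]=\frac d{dt}\mathbb E\,h(R_t).\tag{10}$$

**(a)** Consider the base proxy, and put
$$I=\int_0^1e^{t-1}\,\mathbb E\min\{g(R_t),B/2\}\,dt\ge0.$$
By (4), (10) and integration by parts,
$$\begin{aligned}p(Z_0)&\le(1-\varepsilon)\big(\min\{g(Z_0),B/2\}+\min\{\ell(Z_0),B/2\}-I\big)\\&\le(1-\varepsilon)\big(\min\{B,f(Z_0)\}-I\big).\end{aligned}\tag{11}$$

For a target proxy $c=(\theta,b)$, (4) and (10) give
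$$p(Z_c)\le-b\int_0^1w(t)\,\frac d{dt}\mathbb E\,D_\theta(R_t)\,dt.\tag{12}$$
Since $w\le1$, Lemma 2(a) implies
$$p(Z_c)\le b\big(1-D_\theta(Z_c)\big)\le b\min\Big\{1,\frac{f(Z_c)}{\alpha\theta}\Big\}.\tag{13}$$
This proves (a), because $b\le\min\{B,(1-\varepsilon)\alpha\theta\}$. In particular,
$$u\ge\varepsilon f(Z_c)\ge0\quad\text{for every proxy }c.\tag{14}$$

We will also use the following consequence of (3), (4) and Lemma 2(b), applied with $R=R_t$ and with $R_t-j$ as the set $R_j$. For a target proxy $c=(\theta,b)$, let $Q_c(t)=\Pr[f(R_t)<(\alpha-\eta)\theta]$. Then every $Y\subseteq U$ with $f(Y)\ge\theta$ satisfies
$$p(Y)\ge(1-\varepsilon)^4\,b\int_0^1w(t)Q_c(t)\,dt.\tag{15}$$

**(b)** Let $p(Y)\le B$.

*Case 1: $f(Y)\le\varepsilon B/3$.* If $f(Z_0)\ge B/3$, then $u\ge f(Y)$ by (14).

Otherwise, the truncations in $H_0$ are inactive on every subset of $Z_0+j$, for every $j$. By (1), (3) and (4),
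$$p(Y)\ge(1-\varepsilon)^2\big((1-1/e)g(Y)+\ell(Y)-I\big)\ge(1-\varepsilon)^2\big(\alpha f(Y)-I\big).$$
By (11), $u\ge(1-\varepsilon)I$. Hence $u+p(Y)\ge(\alpha-2\varepsilon)f(Y)$.

*Case 2: $f(Y)>\varepsilon B/3$.* By Lemma 1 and (2), there is $Y'\subseteq Y$ with
$$p(Y')\le(1-6\varepsilon)p(Y),\qquad f(Y')\ge(1-7\varepsilon)f(Y)\ge\varepsilon B/4.$$
Let $\theta$ be the largest grid value that is at most $f(Y')$. Then $\theta\ge(1-8\varepsilon)f(Y)$, so it suffices to prove
$$u\ge(\alpha-2\varepsilon)\theta-p(Y).\tag{16}$$

Take $k'=\lfloor p(Y)/(\varepsilon\theta)\rfloor+1$ and $b=\min\{B,k'\varepsilon\theta\}$. Then $b>0$ and $p(Y)\le b\le p(Y)+\varepsilon\theta$. If $b>(1-\varepsilon)\alpha\theta$, the right side of (16) is negative, and we are done.

Otherwise $c=(\theta,b)$ is a proxy. Suppose that $f(Z_c)<(\alpha-\eta)\theta$. Then $Q_c$ is identically one, and (15) gives
$$p(Y')\ge(1-\varepsilon)^5b>(1-6\varepsilon)b.$$
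This contradicts the choice of $Y'$. Thus $f(Z_c)\ge(\alpha-\varepsilon)\theta$. By (13), $p(Z_c)\le b\le p(Y)+\varepsilon\theta$, and (16) follows.

**(c)** Put $M=\min\{B,u/\varepsilon\}$ and $F=\max_cf(Z_c)$. By (14), $\min\{B,F\}\le M$. By (a), every proxy therefore has $p(Z_c)\le M$.

The base proxy and the target proxies with $\theta\le B/\varepsilon$ number $O(\varepsilon^{-2}\log(1/\varepsilon))$. They contribute $O(\varepsilon^{-3})M$. For each larger $\theta$ there is just one proxy, and it has $b=B$. We divide these proxies into two ranges.

For $\theta>\max\{B/\varepsilon,F\}$, (13) gives $p(Z_c)\le BF/(\alpha\theta)$. Summing the geometric series gives $O(\varepsilon^{-1})\min\{\varepsilon F,B\}=O(\varepsilon^{-1})M$.

It remains to consider $B/\varepsilon<\theta\le F$. If this range is nonempty, then $M=B$. Some holding has value $F$ and price at most $B$. It contains a set $Y$ with
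$$f(Y)\ge\theta,\qquad p(Y)\le2B\theta/F.$$
Indeed, we take the whole holding if $2\theta\ge F$, and otherwise apply Lemma 1 with $\rho=2\theta/F$. Now (15) gives $\int_0^1wQ_c\,dt\le3\theta/F$.

Lemma 2(a) implies $\mathbb E\,D_\theta(R_t)\le Q_c(t)+8\eta$. Integrating (12) by parts, we obtain
$$p(Z_c)\le\frac B\varepsilon\int_0^\varepsilon\mathbb E\,D_\theta(R_t)\,dt\le8\eta B+\frac B\varepsilon\int_0^\varepsilon Q_c(t)\,dt.$$
Put $z=\sqrt{\theta/F}\le1$ and split the last integral at $t=\varepsilon z$. Below this point we use $Q_c\le1$, and above it we use $w\ge z$. This gives
$$p(Z_c)\le8\eta B+Bz+\frac{3Bz}\varepsilon.$$
Both $\eta=\varepsilon^3B/(64\theta)$ and $z$ vary geometrically with the grid index. Over this range, their sums are $O(1)$ and $O(1/\varepsilon)$, respectively. These proxies therefore contribute $O(\varepsilon^{-2})B=O(\varepsilon^{-2})M$. ∎

### Proof of Theorem 4

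Put $\gamma=(\beta-\alpha)/7$, and choose an integer $L\ge2$ with $(1+\gamma)^L\ge4$. Let $k$ be a large integer, let $m=k^{4L}$, and let $c=1/(8L)$.

**The instance.** There are $m+1$ additive buyers with value $1$ per item and unlimited budgets. For each
$$q\in\{(1+\gamma)^a/2:a=0,\dots,L\}$$
there are also $\sqrt m$ *testers* with budget $qk$.

Each tester has his own random set $A$, containing each item independently with probability $\zeta=\gamma/(2\ln(1/\gamma))$. Define
$$\chi(x)=\begin{cases}e^{-x}&(x\le\gamma),\\ e^{-\gamma}\max\{0,1+\gamma-x\}&(x>\gamma).\end{cases}$$
The tester's valuation is
$$f_A(X)=\frac{1-\kappa}\gamma|X|+\frac{\kappa k}\gamma\min\Big\{1-\gamma,\ 1-e^{-|X\setminus A|/k}\chi\big(|X\cap A|/k\big)\Big\}.$$

On $[0,\infty)$, both $e^{-x}$ and $\chi$ are nonnegative, nonincreasing, convex and $1$-Lipschitz. Hence $f_A$ is monotone and submodular, with all marginals in $[(1-\kappa)/\gamma,1/\gamma]$. Its curvature is at most $\kappa$, and $f_A(j)\le\delta qk$ for large $k$.

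With probability $1-o(1)$, every set $A$ and its complement contain at least $\zeta m/2$ items. In that event, price every item at $1$. A tester's best affordable bundle has $O(k)$ items, and its value depends only on how many lie inside and outside $A$. The total demand of the testers is $O(k\sqrt m)=o(m)$, so they can receive disjoint best bundles. Giving the remaining items to an additive buyer yields a stable outcome of profit $m$.

**The sets are hidden.** Fix $X$. If $|X|\ge k\ln(1/\gamma)$, then $f_A(X)=f_\emptyset(X)$, because $\chi(x)\le e^{-x}$ and both minima equal $1-\gamma$. Otherwise, the two values differ only if $|X\cap A|>\gamma k$. The mean of $|X\cap A|$ is at most $\gamma k/2$, so by Chernoff's bound this has probability at most $e^{-\gamma k/6}$.

Fix the algorithm's random bits, and run it with $f_\emptyset$ for every tester. Let $(p,X_1,\dots,X_n)$ be its output. Sort the items by price, breaking ties by index, and write the prices as $q_1\le\dots\le q_m$. There are at most $e^{\sqrt k}$ queries. By a union bound, the following hold with probability $1-o(1)$:

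- the algorithm has the same output on the true instance;
- every tester $i$ has $f_A(X_i)=f_\emptyset(X_i)$;
- every set $A$ contains at least $k$ of the $k^2$ cheapest items.

Assume these events, and suppose that the output is $\beta$-stable.

**Few items are cheap.** Some additive buyer receives nothing, so every price is at least $\beta>1/2$. We claim that $q_{\sqrt m}>2$.

Suppose not. Among $q_1,q_{k^2},\dots,q_{k^{2L}}$, some consecutive pair has ratio at most $1+\gamma$. Thus there is $r<\sqrt m$ with $q_{rk^2}\le(1+\gamma)q_r$. Choose a tester type $q$ with $q\le q_r<(1+\gamma)q$.

Some tester of this type receives none of the $r$ cheapest items. His budget allows him at most $k$ of the other items. His utility is therefore at most
$$f_\emptyset(X_i)\le\frac k\gamma\big(1-\kappa+\kappa(1-1/e)\big)=\frac{\alpha k}\gamma.$$

Let $Y$ consist of $\lceil(1-3\gamma)k\rceil$ items of his set $A$, chosen among the $k^2$ cheapest items. Each costs at most $(1+\gamma)^2q$. For large $k$, we have $p(Y)\le qk\le2k$, so $Y$ is affordable. Also $\chi(|Y|/k)\le4\gamma$, so $f_A(Y)\ge(1-4\gamma)k/\gamma$. Hence
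$$\beta f_A(Y)-p(Y)\ge(\beta-6\gamma)\frac k\gamma>\frac{\alpha k}\gamma.$$
This contradicts stability and proves the claim.

**The profit is small.** The additive buyers have nonnegative utility, so they pay at most $1$ per item on average. Thus at least half of their items cost at most $2$. By the claim, they pay at most $2\sqrt m$ in total. The testers' budgets sum to $O(k\sqrt m)=O(m^{5/8})$. The profit is therefore below $m^{2/3}$ for large $k$.

We have shown that the algorithm succeeds with probability $o(1)$ on the random instance. Averaging over the instances that have a stable outcome of profit $m$ gives the theorem. ∎

### Proof of Lemma 5

Every score satisfies
$$0\le H_c(t,S+j)-H_c(t,S)\le8s_j.\tag{17}$$
This is immediate for base proxies. For target proxies it follows from Lemma 2(a) and $b\le\theta$.

Now consider the base proxy of a buyer with $f_i(j)=s_j$. The set $R_t-j$ is empty with probability at least $(1-t)^{m-1}$. In that event, $j$ increases the score by at least $(1-\varepsilon)s_j/e\ge s_j/3$. Thus, whatever the holdings are,
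$$\max_c\pi_c(j)\ge s_j/(3m).\tag{18}$$

Define
$$\Psi_c(Z_c)=\int_0^1\mathbb E\,H_c(t,R_t)\,\frac{dt}t.$$
This is finite by (17). Conditioning on whether $j$ is sampled gives
$$\Psi_c(Z_c+j)-\Psi_c(Z_c-j)=\pi_c(j).$$
Moving $j$ from $c$ to $c'$ therefore changes $\Psi=\sum_c\Psi_c(Z_c)$ by exactly $\pi_{c'}(j)-\pi_c(j)$.

By (17) and Hoeffding's inequality, polynomially many samples estimate $\pi_c(j)$ within $\xi s_j$, with exponentially small failure probability. The values of $T$ can be computed to the required precision by bisection, using (5). We first assume that all estimates are accurate.

Start from any partition of $U$ among the proxies. Process the nonempty bands in decreasing order. While a proxy's estimated bid for an item $j$ of the current band exceeds that of its holder by more than $3\xi s_j$, move $j$ to that proxy.

In band $k$, each move increases $\Psi$ by at least $\xi\Gamma^k$. By (17), two partitions that differ only on this band have potentials within $8m\Gamma^{k+1}$ of each other. Hence the band needs at most $8m\Gamma/\xi=\Gamma^2$ moves. When it ends, no true bid for one of its items $j$ exceeds the holder's bid by more than $5\xi s_j$.

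Every item $j'$ processed later has $s_{j'}\le s_j/\Gamma$, because $U$ omits alternate bands. By (17), adding or removing $j'$ changes a proxy's bid for $j$ by at most $8s_{j'}$. The net effect of all later bands on any bid for $j$ is thus at most $8ms_j/\Gamma=\xi s_j$. At termination, the holder's bid is within $7\xi s_j$ of the highest bid.

Set $p(j)$ to a final estimate of the holder's bid, minus $\xi s_j$. Then $p(j)$ is at most the holder's true bid. By (18),
$$p(j)\ge\max_c\pi_c(j)-9\xi s_j\ge(1-\varepsilon)\max_c\pi_c(j).$$
Thus $p$ supports every proxy.

There are at most $m$ nonempty bands, and we stop if any band exceeds $\Gamma^2$ moves. The running time is therefore always polynomial. A union bound over the estimates gives the stated success probability. ∎

### Proof of Theorem 6

Assume that both applications of Lemma 5 succeed. Fix one of the two sets $U$. Let $p$ be the supporting prices and $p'$ the final prices.

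**Stability.** By Theorem 3(a), $p(X_i)\le B_i$ and $u_i\ge0$. Step 3 therefore only raises prices, and it respects the budgets. Buyer $i$ is left with utility at least $(1-\varepsilon)u_i$.

Consider a bundle $Y$ of finite price with $p'(Y)\le B_i$. Then $Y\subseteq U$ and $p(Y)\le p'(Y)\le B_i$. By Theorem 3(b),
$$(1-\varepsilon)u_i\ge(1-\varepsilon)\big((\alpha-10\varepsilon)f_i(Y)-p(Y)\big)\ge(\alpha-11\varepsilon)f_i(Y)-p'(Y).$$

**Profit.** Put $M_i=\min\{B_i,u_i/\varepsilon\}$. Buyer $i$ pays at least $\min\{B_i,\varepsilon u_i\}\ge\varepsilon^2M_i$. Since the proxies partition $U$, Theorem 3(c) gives
$$p(U)=O(\varepsilon^{-3})\sum_iM_i.$$

Let $(O_i)$ attain the optimal liquid welfare $\mathrm{LW}(U)$ on the items of $U$. If $p(O_i)>B_i$, then $\min\{B_i,f_i(O_i)\}\le p(O_i)$. Otherwise Theorem 3(b) and $\alpha-10\varepsilon\ge1/2$ give $f_i(O_i)\le2u_i+2p(O_i)$. In both cases,
$$\min\{B_i,f_i(O_i)\}\le M_i+2p(O_i).$$
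Summing over $i$, we get $\mathrm{LW}(U)=O(\varepsilon^{-3})\sum_iM_i$. The profit is therefore $\Omega(\varepsilon^5)\,\mathrm{LW}(U)$.

Items outside $U_0\cup U_1$ have no value to anyone. By subadditivity, $\mathrm{LW}\le\mathrm{LW}(U_0)+\mathrm{LW}(U_1)$. The better outcome thus has the claimed profit. ∎

### Proof of Proposition 7

**(a)** Take one item and two buyers, each with budget $1$ and value greater than $\max\{1,1/\beta\}$. If the item is sold, its price is at most $1$. The other buyer can then afford it, and his stability condition fails.

**(b)** Choose a partition $(X_i)$ of $V$ that maximizes
$$\sum_i\frac{B_i}2\ln\big(B_i+f_i(X_i)\big).$$
Let $p(j)$ be the decrease in the owner's term when $j$ is removed. Fix a buyer, drop his index, and write $F=f(X)$.

The marginals $d_j=f(j\mid X-j)$, for $j\in X$, satisfy $d_j\le\min\{B,F\}$ and $\sum_jd_j\le F$. Hence
$$p(X)\le\sum_{j\in X}\frac{Bd_j}{2(B+F-d_j)}\le\frac12\min\{B,F\}.$$
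Raise the prices inside every bundle until this bound is an equality.

For $j\notin X$, optimality of the partition and $f(j)\le B$ give $p(j)\ge Bf(j\mid X)/(4B+2F)$. Thus $p(Y)\le B$ implies
$$f(Y)\le F+(4+2F/B)\,p(Y)\le3F+4p(Y).$$
The buyer's utility is at least $F/2\ge f(Y)/6-p(Y)$, which proves stability.

For every $Y$, affordable or not, we also have $\min\{B,f(Y)\}\le3\min\{B,F\}+4p(Y)$. Summing this over an allocation that attains $\mathrm{LW}$ gives $\mathrm{LW}\le10\,p(V)$. ∎

### Proof of Theorem 8

For group $i$, consider the ground set $V\times A_i$ and the function
$$\hat f_i(S)=\sum_{a\in A_i}f_{ia}\big(\{j:(j,a)\in S\}\big).$$
It is monotone and submodular, has curvature at most $\kappa$, and satisfies (2). Construct the proxies of Section 3 for $\hat f_i$.

A proxy holds a set of pairs with distinct items, and a pair costs the price of its item. Let $R_t^{-j}$ be $R_t$ with the pair containing item $j$ removed, if there is one. Define
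$$\pi_c(j,a)=\int_0^1\mathbb E\big[H_c(t,R_t^{-j}+(j,a))-H_c(t,R_t^{-j})\big]\,dt.$$

Put $s_j=\max_{i,a}f_{ia}(j)$. In the local search, a move now assigns an item to a proxy and a member, possibly within the same proxy. It changes the potential by the new bid minus the old bid. The bounds (17) and (18) are unchanged. The proof of Lemma 5 therefore gives prices with
$$p(j)\ge(1-\varepsilon)\pi_c(j,a)\quad\text{for all }c\text{ and }a,\qquad p(j)\le\pi_c(j,a)\quad\text{if }(j,a)\in Z_c.$$

For a held pair, the bid agrees with (3), so (11), (12) and (13) still hold. For any pair $(j,a)$, the set $R_t^{-j}$ excludes that pair and omits at most one element of $R_t$. This is the condition in Lemma 2(b), so (15) still holds. By submodularity, the estimate in Case 1 of Theorem 3(b) also holds. Hence Theorem 3 applies to $\hat f_i$, for every set $Y$ of pairs with distinct items.

Run Algorithm 1 with $\hat f_i$ in Step 2. Every bundle $Y\subseteq V$ can be labeled with members so that its $\hat f_i$-value is $f_i(Y)$. Conversely, the items of a holding $Z_c$ are worth at least $\hat f_i(Z_c)$ to the group. Since $f_i$ is subadditive, the stability and profit arguments of Theorem 6 apply. ∎
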